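# A PROOF OF THE ATTOUCH–BREZIS THEOREM BY LINEARIZATION ON $\ell^1$

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Attouch–Brezis theorem computes the conjugate of the sum of two proper lower semi-continuous convex functions on a real Banach space, provided that the cone generated by the difference of their domains is a closed linear subspace. This note deduces it from the Hahn–Banach theorem and the open mapping theorem for linear operators, by passing to a weighted $\ell^1$ space. Neither the Krein–Šmulian theorem nor an open mapping theorem for convex sets is needed.

**Keywords** Fenchel duality, Infimal convolution, Positive linear functional

**2020 MR Subject Classification** 46N10, 49N15

## §1. Introduction

Let $E$ be a real Banach space, and let $\Phi,\Psi:E\to\,]-\infty,+\infty]$ be proper, convex and lower semi-continuous, with effective domains $D(\Phi)$ and $D(\Psi)$. A basic question of convex duality is whether $(\Phi+\Psi)^*$ can be recovered from $\Phi^*$ and $\Psi^*$. H. Attouch and H. Brezis gave the following answer.

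**Theorem 1.1.**$^{[2]}$ *Suppose that*

$$H=\bigcup_{\lambda\ge0}\lambda\,(D(\Phi)-D(\Psi))\quad\text{is a closed linear subspace of }E.\tag{1.1}$$

*Then*

$$(\Phi+\Psi)^*=\Phi^*\Box\Psi^*\quad\text{on }E^*,\tag{1.2}$$

*and the infimal convolution is exact.*

The earlier proofs known to us are of two kinds. The original one [2] works in $E^*$ and depends on the Banach–Dieudonné–Krein–Šmulian theorem. The others depend on a convex extension of the open mapping theorem, of the type found by Jameson [7], Ursescu [14] and Robinson [9]. This is the route of Rodrigues and Simons [11] and of Zhou [16]; see also [15, §2.8]. Its shortest versions that we know are those of Borwein and Zhu [3, §4.3], for $H=E$, and of Simons [13, §§1–2], in a more general setting. One first shows that the image of a sublevel set of $\Phi(x)+\Psi(y)$ under $(x,y)\mapsto x-y$ is a neighborhood of $0$ in $H$. This takes a category argument, a recentering at the origin and a successive approximation. One then converts this information into continuity of a value function, or into a penalty inequality, and finally applies the Hahn–Banach theorem.

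We show that the convex open mapping lemma and the conversion step can both be left out. The idea is to replace the points of $D(\Phi)\times D(\Psi)$ by summable families of masses on that set. Jensen's inequality then makes the problem linear, and the Hahn–Banach theorem gives a multiplier with no estimate at all. This multiplier is automatically continuous, because the slack in its defining inequality is a positive linear functional on an $\ell^1$ space.

The ingredients are classical. Linearizing a convex program by placing masses on points is familiar from generalized linear programming [5], and is related to duality for moment problems [12]. The sublinear functional in Step 2 below is of the kind used to prove the M. Riesz–Kantorovich extension theorem and the sandwich theorem. The continuity of positive functionals is a standard fact about Banach lattices [1, Chapter 9]. Connections between convex series and the linear open mapping and closed graph theorems appear in [7] and [8]. Our contribution is the combination of these ideas into a proof of Theorem 1.1, which we have not seen elsewhere.

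Zhou used Theorem 1.1 to obtain the following criterion, in which $\mathrm{ca}$ denotes the asymptotic cone.

**Theorem 1.2.**$^{[16]}$ *Let $A$ and $B$ be nonempty closed convex subsets of a reflexive Banach space. Then $A-B$ is closed in each of the following cases:*

(1) *one of the two sets is bounded;*

(2) *one of the two sets lies in a finite dimensional subspace, and $\mathrm{ca}A\cap\mathrm{ca}B$ is a linear subspace.*

Notation and tools are collected in §2, and Theorem 1.1 is proved in §3. For completeness, §4 proves Theorem 1.2 by a classical argument that needs no duality. The Appendix shows how to finish the proof of Theorem 1.1 from Baire's theorem, without quoting the open mapping theorem.

## §2. Preliminaries

We write $D(\Phi)=\{x;\ \Phi(x)<+\infty\}$ and call $\Phi$ proper when this set is nonempty. For $\varphi\in E^*$ we put

$$\Phi^*(\varphi)=\sup_{x\in E}\{\langle\varphi,x\rangle-\Phi(x)\},\qquad 
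\Phi^*\Box\Psi^*(\varphi)=\inf_{\psi\in E^*}\{\Phi^*(\varphi+\psi)+\Psi^*(-\psi)\}.$$

Exactness means that the infimum is attained for every $\varphi$. For a nonempty closed convex set $A$, the cone $\mathrm{ca}A$ consists of all $v$ such that $a+tv\in A$ for every $a\in A$ and $t>0$.

The proof in §3 quotes two results (see [4, Chapters 1 and 2]).

**Hahn–Banach theorem.** *Every real-valued sublinear function on a real vector space majorizes a linear functional. Every continuous linear functional on a subspace of a normed space has a continuous linear extension to the whole space.*

**Open mapping theorem.** *A bounded linear surjection between Banach spaces maps the unit ball onto a neighborhood of $0$.*

We also use Jensen's inequality for series. Let $F$ be convex and lower semi-continuous on a Banach space, and let $z_i\in D(F)$ and $t_i>0$ with $\sum t_i=1$. If $\sum t_iz_i$ and $\sum t_iF(z_i)$ converge, then

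$$F\Big(\sum t_iz_i\Big)\le\sum t_iF(z_i).\tag{2.1}$$

To see this, apply convexity to $z_1,\dots,z_n$ with the weights $t_i/(t_1+\dots+t_n)$, and let $n\to\infty$ using lower semi-continuity.

Finally, given a set $\Delta$ and a weight $w:\Delta\to[1,+\infty[$, we denote by $\ell^1(\Delta,w)$ the Banach space of functions $a:\Delta\to\mathbb R$ with

$$\|a\|=\sum_{z\in\Delta}|a(z)|\,w(z)<+\infty.$$

It is ordered pointwise, and each of its elements has at most countable support.

## §3. Proof of Theorem 1.1

We first recall why positive functionals are continuous.

**Lemma 3.1.** *If $g$ is a linear functional on $\ell^1(\Delta,w)$ and $g(a)\ge0$ for all $a\ge0$, then $g$ is continuous.*

**Proof.** We have $|g(a)|\le g(|a|)$. So if $g$ is unbounded, there are $a_n\ge0$ with $\|a_n\|\le2^{-n}$ and $g(a_n)\ge n$. Their sum $a$ satisfies $g(a)\ge g(a_n)\ge n$ for every $n$, which is impossible. ∎

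**Proof of Theorem 1.1.** The two domains meet. Indeed, take $d$ in the convex set $C=D(\Phi)-D(\Psi)$. By (1.1), $-d=\lambda d'$ for some $\lambda\ge0$ and $d'\in C$, so $0=(d+\lambda d')/(1+\lambda)\in C$.

Fix $\varphi\in E^*$ and put $c=(\Phi+\Psi)^*(\varphi)$. Since the domains meet, $c>-\infty$. By the definition of the conjugate,

$$c\le\Phi^*(\varphi+\psi)+\Psi^*(-\psi)\quad\text{for all }\psi\in E^*.$$

We must find one $\psi$ for which the reverse inequality holds. If $c=+\infty$, any $\psi$ will do. Otherwise set

$$F(x,y)=\Phi(x)+\Psi(y)-\langle\varphi,x\rangle+c.$$

This function is convex and lower semi-continuous on $E\times E$. Its domain is $\Delta=D(\Phi)\times D(\Psi)$, and $F(x,x)\ge0$ for all $x\in E$. The required inequality $\Phi^*(\varphi+\psi)+\Psi^*(-\psi)\le c$ says exactly that

$$\langle\psi,x-y\rangle\le F(x,y)\quad\text{for all }(x,y)\in\Delta.\tag{3.1}$$

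**Step 1. Linearization.** Write $z=(x,y)$, and let $Z=\ell^1(\Delta,w)$ with

$$w(z)=1+\|x\|+\|y\|+|F(z)|.$$

Since $H$ is closed, the formulas

$$Ta=\sum_{z\in\Delta}a(z)(x-y),\qquad f(a)=\sum_{z\in\Delta}a(z)F(z)$$

define bounded linear maps $T:Z\to H$ and $f:Z\to\mathbb R$. Let $e_z$ be the unit mass at $z$. Then $T(\lambda e_z)=\lambda(x-y)$, so (1.1) gives

$$\{Ta;\ a\ge0\}=H.\tag{3.2}$$

Moreover,

$$a\ge0\ \text{ and }\ Ta=0\quad\Longrightarrow\quad f(a)\ge0.\tag{3.3}$$

To check this we may assume that $a\ne0$ and, after scaling, that $\sum a(z)=1$. The series $\sum a(z)z$ converges absolutely to a point $(\bar x,\bar y)$ with $\bar x-\bar y=Ta=0$. By (2.1), $f(a)\ge F(\bar x,\bar x)\ge0$.

**Step 2. A linear multiplier.** For $u\in H$ put

$$p(u)=\inf\{f(a);\ a\ge0,\ Ta=u\}.$$

By (3.2), $p(u)<+\infty$, and there is $b\ge0$ with $Tb=-u$. Applying (3.3) to $a+b$, for each $a$ in the infimum, gives $p(u)\ge-f(b)$. Thus $p$ is real-valued. It is sublinear because $T$ and $f$ are linear and $\{a\ge0\}$ is a convex cone. The Hahn–Banach theorem gives a linear functional $h\le p$ on $H$, and so

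$$h(Ta)\le f(a)\quad\text{for all }a\ge0.\tag{3.4}$$

**Step 3. Continuity.** By (3.4) and Lemma 3.1, $f-h\circ T$ is continuous. Hence so is $h\circ T$, that is, $h$ is bounded on the image under $T$ of the unit ball of $Z$. By (3.2) and the open mapping theorem, this image is a neighborhood of $0$ in $H$. Therefore $h$ is continuous.

Extend $h$ to $\psi\in E^*$. Taking $a=e_z$ in (3.4) gives (3.1), which proves (1.2) together with exactness. ∎

**Remark 3.1.** The hypotheses play separate roles in the three steps. The convexity and lower semi-continuity of $F$ are used only to obtain (3.3). The fact that the cone in (1.1) is a subspace gives (3.2) and the finiteness of $p$. Its closedness makes $H$ a Banach space. After Step 1, the functions $\Phi$ and $\Psi$ no longer appear.

**Remark 3.2.** The three steps use only that $(x,y)\mapsto x-y$ is bounded and linear. With $w(z)=1+\|z\|+|F(z)|$, they therefore also prove the following known general form of the theorem (compare [15, §§2.7–2.8]). Let $L:X\to Y$ be a bounded linear map between real Banach spaces, and let $F$ be proper, convex and lower semi-continuous on $X$, with $F\ge0$ on $\ker L$. If $\bigcup_{\lambda\ge0}\lambda L(D(F))$ is a closed linear subspace of $Y$, then $\psi\circ L\le F$ for some $\psi\in Y^*$.

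## §4. Proof of Theorem 1.2

We use the asymptotic direction argument of Dieudonné [6] and Rockafellar [10, §9], and claim no novelty for it.

By symmetry, we may assume that $A$ is the set singled out in (1) or (2). Let $a_n\in A$ and $b_n\in B$ satisfy $a_n-b_n\to u$. If $(a_n)$ has a bounded subsequence, then by reflexivity a further subsequence converges weakly to some $a$. Closed convex sets are weakly closed, so $a\in A$ and $a-u\in B$. Thus $u\in A-B$. This settles case (1).

In case (2), the subspace $M=\mathrm{ca}A\cap\mathrm{ca}B$ is finite dimensional, and $A+M=A$, $B+M=B$. Subtracting from both $a_n$ and $b_n$ a point of $M$ nearest to $a_n$, we may assume that $\|a_n\|=\mathrm{dist}(a_n,M)$. It remains to exclude $\|a_n\|\to\infty$.

If this happens, then along a subsequence $a_n/\|a_n\|\to v$ with $\mathrm{dist}(v,M)=1$, and also $b_n/\|a_n\|\to v$. For $a\in A$ and $t>0$,

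$$a+tv=\lim_n\Big[\Big(1-\frac t{\|a_n\|}\Big)a+\frac t{\|a_n\|}\,a_n\Big]\in A.$$

Hence $v\in\mathrm{ca}A$. The same coefficients applied to $b\in B$ and $b_n$ give $v\in\mathrm{ca}B$. So $v\in M$, a contradiction. ∎

## Appendix

Baire's theorem enters §3 only through the open mapping theorem. The following argument replaces both that theorem and Lemma 3.1 in Step 3, so that the whole proof rests on the theorems of Hahn–Banach and Baire. It is Banach's classical iteration, in the convex series form of [7]. Since $h$ is already known to be linear, a ball with any center suffices, and no recentering is needed.

**Direct proof that $h$ is continuous.** Let $K=\{Ta;\ a\ge0,\ \|a\|\le1\}$. Since $f(a)\le\|a\|$, (3.4) gives $h\le1$ on $K$. By (3.2), $H=\bigcup_{n\ge1}nK$, so by Baire's theorem $\overline K$ contains a nonempty open ball $U$ of $H$.

If $u\in U$, then $2u-U$ is a neighborhood of $u$ in $H$ and therefore meets $K$. Thus $u=\frac12Ta_1+\frac12u_1$ with $a_1\ge0$, $\|a_1\|\le1$ and $u_1\in U$. Repeating this, we get

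$$u=\sum_{j=1}^n2^{-j}Ta_j+2^{-n}u_n,\qquad a_j\ge0,\quad\|a_j\|\le1,\quad u_n\in U.$$

As $U$ is bounded, $u=T\big(\sum_{j\ge1}2^{-j}a_j\big)\in K$. So the linear functional $h$ is bounded above on the ball $U$, and hence is continuous. ∎
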